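# HIGHER-ORDER SENSITIVITIES REVEAL INTERACTIONS AT THE HAMMING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The values and gradients of a coalition game's multilinear extension at the empty and full masks are known to retain one scalar modulo quadratic games, too little to select a cubic direction. We extend this theorem in the derivative order $r$, the degree $k$ and the number of masks. At the two endpoints, what survives modulo degree $k\ge r$ is one explicit coordinate for each coalition of size at most $2r-k$, and symmetry forces the uniform direction exactly when $k\ge 2r$. For any number of generic masks, we prove that the data have the largest rank that dimension counting allows. This holds on the space of all games with $g\ge 26r$ players, and on games of degree at most $k$ whenever $k\ge 3r+2$ and $g$ is large in terms of $r$. Fractional masks thus behave like perfect codes. For $g\ge 26r$, no rule reading such data can select an interaction direction of order above $r$ until the data determine the whole game, which takes exactly $\lceil 2^g/\sum_{i\le r}\binom gi\rceil$ masks.

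## 1 INTRODUCTION

A coalition game on $g$ players is a multilinear polynomial whose coefficients are its interactions. Polynomial Shapley regression fits the interactions up to some degree, and a small budget leaves room for only a few directions beyond it. Anonymous (2027) ask whether derivatives can choose such a direction. Their Theorem 1 shows that the game's own values and gradients at the empty and full masks cannot. Modulo quadratic games these data retain one scalar, and a selection rule that ignores quadratic terms and respects relabeling must weight all triples equally.

At $g=8$, that scalar has to speak for 56 cubic coefficients. One could try to obtain more by differentiating further or by differentiating at more masks. The theorem covers neither option, and it says nothing about surrogates of degree above two.

**Problem.** *What do the derivatives of order at most $r$ at $m$ masks retain modulo games of degree $k$, and when do they determine an interaction direction?*

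The second half of the question is related to coding theory. At a Boolean mask, the derivatives of order at most $r$ are equivalent to the game's values on a Hamming ball of radius $r$. Boolean masks therefore give independent data exactly when their balls are disjoint. When $r$ is a fixed fraction of $g$, the Elias bound makes every such packing exponentially smaller than the Hamming bound $2^g/\sum_{i\le r}\binom gi$ (MacWilliams & Sloane, 1977). We show that fractional masks suffer no such loss.

### 1.1 Our Results

Theorem 1 treats the two endpoints. For all $1\le r\le k\le g$ with $g\ge 2r+1$, it gives explicit coordinates on the data modulo degree $k$, indexed by the coalitions of size at most $2r-k$. The single scalar is the case $k=2r$, and $(r,k)=(1,2)$ recovers all five parts of the earlier theorem.

Theorem 2, our main result, treats $m$ generic masks. For few masks it counts the surviving scalars in every degree, and at $k=2r$ there are $\binom m2$. For fixed $r$ and $k\ge 2r+1$, nothing survives until the data fill a $1-O(1/g)$ fraction of the dimension of the degree-$k$ games. The rank equals the dimension count for every $m$ when $k=g\ge 26r$, and also when $k\ge 3r+2$ and $g$ is large in terms of $r$.

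Theorem 3 turns these ranks into thresholds for selection. The earlier impossibility at two masks persists, with no invariance assumption, up to the last mask before the game is determined.

### 1.2 Related Work

Hu & Wang (2023) compute exact Shapley values of low-degree games from coalitions near the endpoints. Uribarri & Matakos (2026) prove that rules of this kind have asymptotically optimal cost and derive them by Hermite interpolation along the diagonal of Owen (1972). Fried (2026) determines what size-aggregated interaction indices reveal. Our endpoint coordinates also come from Hermite interpolation on the diagonal, and they describe the part of the data that no low-degree game explains.

Alexander & Hirschowitz (1995) determine the rank of generic values and gradients on ordinary polynomials. Their later theorem allows higher derivatives when the degree is large on a fixed variety (Alexander & Hirschowitz, 2000), which does not cover polynomials of degree one in each variable. The closest precedent is Catalisano et al. (2011), who settle $r=1$ and $k=g$, with the single exception $(g,m)=(4,3)$. Alexandr et al. (2023) study related first-order problems for moment varieties. Theorem 2 allows $r$ to grow linearly with $g$ and also covers bounded degree.

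The proofs adapt three known ideas. The duality in Appendix B is due to Emsalem & Iarrobino (1995), and the resulting series has the form proposed by Fröberg (1985). Lemma C.1 is a version, for mixed orders and a reducible representation, of the stationarity argument of Ådlandsvik (1987), Nenashev (2017) and Taveira Blomenhofer & Casarotti (2023). Sending masks to corners follows the splitting method of Abo et al. (2009) and the tropical method of Draisma (2008). These tools leave a rounding error, which we remove with masks that move a single condition between two blocks.

## 2 ENDPOINT INFORMATION OF EVERY ORDER

### 2.1 Games, Data and Rules

We identify a game with its multilinear extension $v(y)=\sum_{A\subseteq[g]}\mu_v(A)\,y^A$, where $y^A=\prod_{i\in A}y_i$ and the $\mu_v(A)$ are the dividends. Put $\hom_j(v)=(\mu_v(A))_{|A|=j}$. The games of degree at most $k$ form a space $\mathcal G_{\le k}$ of dimension
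$$n_k=\sum_{0\le i\le k}\binom gi ,$$
with $n_k=0$ for $k<0$. Fix $r\ge1$. The *data* of $v$ at masks $\Theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^g)^m$ are
$$\mathcal E_\Theta(v)=\big(\partial_Tv(\theta_i)\big)_{i\le m,\ |T|\le r}\in\mathbb R^{mn_r},$$
where $\partial_T=\prod_{l\in T}\partial/\partial y_l$. We write $\mathcal E$ for the *endpoint data*, with $\Theta=(0,\mathbf 1)$.

A *rule* is any function of the data. It is *$k$-invariant* if adding a member of $\mathcal G_{\le k}$ to the game never changes its output. An endpoint rule is *equivariant* if relabeling the game's players relabels its output in the same way.

### 2.2 Endpoint Data Modulo Games of Degree $k$

For $|T|\le r$ put $q=r-|T|$ and $\psi_T(s)=\partial_Tv(s\mathbf 1)$. The endpoint data give the derivatives of $\psi_T$ of orders $0,\dots,q$ at $s=0$ and $s=1$. One polynomial of degree at most $2q+1$ matches them, and we call its coefficient of $s^{2q+1}$ the *defect* $D_T(v)$. In dividends (Appendix A),
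$$D_T(v)=\sum_{\substack{A\supseteq T\\ |A|\ge 2r+1-|T|}}\binom{|A|-r-1}{r-|T|}\mu_v(A).\tag{1}$$
For $r=1$, the defect $D_\varnothing$ is $-2$ times the scalar of Anonymous (2027). Let $D^{(k)}=(D_T)_{|T|\le 2r-k}$, an empty list when $k>2r$.

**Theorem 1** (Endpoint derivatives modulo games of degree $k$)**.** *Let $1\le r\le k\le g$ and $g\ge 2r+1$.*

*(i) The map $D^{(k)}$ is onto $\mathbb R^{n_{2r-k}}$, and $D^{(k)}(v)=D^{(k)}(v')$ if and only if $\mathcal E(v)-\mathcal E(v')\in\mathcal E(\mathcal G_{\le k})$.*

*(ii) An endpoint rule is $k$-invariant if and only if it factors through $D^{(k)}$.*

*(iii) If $g\ge\max\{2r,k\}+2$, no $k$-invariant endpoint rule returns $\operatorname{span}\{\hom_{k+1}(v)\}$ for every game of degree exactly $k+1$.*

*(iv) Let $g\ge k+2$, and consider the equivariant $k$-invariant endpoint rules that return a line of coefficients of degree $k+1$. They all return only the all-ones line if and only if $k\ge 2r$.*

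Each extra derivative order thus reaches two degrees further. At $g=8$, endpoint derivatives through order two retain 37 numbers modulo quadratic games, nine modulo cubic games and one modulo quartic games. Appendix A proves the theorem.

## 3 FROM TWO MASKS TO MANY

### 3.1 Generic Masks

A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. Let $\rho_k(m)$ be the largest rank of $\mathcal E_\Theta$ on $\mathcal G_{\le k}$ over all $\Theta$. This rank is attained generically, so generic data retain $\rho_g(m)-\rho_k(m)$ scalars modulo degree $k$.

Invertible affine changes of the individual coordinates preserve $\mathcal G_{\le k}$ and these ranks. They send any two masks that differ in every coordinate to $0$ and $\mathbf 1$. The rank $\rho_k(m)$ is therefore attained by the two endpoints together with almost every choice of $m-2$ further masks in $[0,1]^g$.

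### 3.2 The Interpolation Theorem

Counting equations and unknowns gives $\rho_k(m)\le\min\{mn_r,n_k\}$. Theorem 1 shows that for $r<k\le 2r$ and large $g$ the inequality is strict already at $m=2$.

**Theorem 2** (Derivatives at generic masks)**.** *Let $1\le r<k\le g$ and $m\ge2$.*

*(i) If $g\ge(m-1)(2k-1)$, then $\rho_g(m)=mn_r$ and*
$$\rho_g(m)-\rho_k(m)=\sum_{i\ge2}(-1)^i\binom mi\,n_{k-i(k-r)} .\tag{2}$$
*For $k=2r$ this equals $\binom m2$.*

*(ii) If $|m-n_k/n_r|\ge n_r$, then*
$$\rho_k(m)=\min\{mn_r,\ n_k\}.\tag{3}$$

*(iii) Equation (3) holds for every $m$ if $k=g\ge 26r$.*

*(iv) For each $r$ there is a $g_0(r)$ such that Equation (3) holds for every $m$ whenever $k\ge 3r+2$ and $g\ge g_0(r)$.*

For fixed $r$ and $k\ge 2r+1$, the window excluded in part (ii) is an $O(1/g)$ fraction of the threshold $n_k/n_r$. Parts (iii) and (iv) remove the window.

*Proof sketch.* Part (i) is a Hilbert series computation (Appendix B). For part (ii), once a new mask is partly redundant, its redundancy grows with every further mask until the data determine the game (Appendix C). The same argument gives exact ranks when masks of every lower order are plentiful.

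For parts (iii) and (iv) we create those lower orders. Expanding in $r+1$ variables divides a game into $2^{r+1}$ blocks, and a mask sent to a corner imposes conditions of different orders on different blocks. Other masks, which we call switches, move single conditions until every block has the right number (Appendix D). □

### 3.3 Selecting an Interaction Direction

**Theorem 3** (Selection requires recovery)**.** *Let $1\le r<j\le k\le g$ with $j<g$, and suppose that $k=g$ or $j\in\{r+1,k\}$. Take the two endpoints and $m-2$ generic masks. A rule returning $\operatorname{span}\{\hom_j(v)\}$ for every $v\in\mathcal G_{\le k}$ with $\hom_j(v)\ne0$ exists if and only if $\rho_k(m)=n_k$. Under the hypotheses of Theorem 2(iii) or (iv), it exists if and only if $m\ge n_k/n_r$.*

Appendix E proves it. As an example take $r=1$, $j=3$ and $k=g=8$. Catalisano et al. (2011) show that $\rho_g(m)=\min\{m(g+1),2^g\}$ for $r=1$ and $g\ge5$. The cubic direction therefore remains undetermined with 28 generic masks and is determined with 29.

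## 4 DISCUSSION

The single endpoint scalar sits at the boundary $k=2r$. Below it the endpoints distinguish the players. Above it, generic masks reveal nothing modulo degree $k$ until their data almost determine a game of that degree.

We do not determine the rank inside the window of Theorem 2(ii) outside the ranges of the other parts. In particular, we leave open whether $3r+2$ can be lowered to $2r+1$ in part (iv). Theorem 3 concerns generic masks, and masks placed on small coalitions can determine the cubic coefficients much sooner. For recovering the whole game, no placement beats the threshold $n_k/n_r$. All results concern exact derivatives of the multilinear extension, which can differ from those of a model's own mask extension.

## A ENDPOINT DEFECTS

This appendix proves Theorem 1. We use the theorem of Gottlieb (1966): if $i\le j$ and $i+j\le a$, the inclusion matrix between the $i$-subsets and the $j$-subsets of an $a$-set has real rank $\binom ai$.

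### A.1 The Defects on Dividends

The defect $D_T$ is the divided difference of $\psi_T(s)=\sum_{A\supseteq T}\mu_v(A)s^{|A|-|T|}$ at the nodes $0$ and $1$, each repeated $q+1$ times. The divided difference of $s^a$ vanishes for $a\le 2q$. For larger $a$ it is the complete homogeneous symmetric polynomial of degree $a-2q-1$ in the nodes, which equals $\binom{a-q-1}{q}$. Substituting $a=|A|-|T|$ and $q=r-|T|$ gives Equation (1).

### A.2 Proof of Theorem 1

*Parts (i) and (ii).* Consider the $2n_r$ functionals $\mu_v(A)$ with $|A|\le r$ and $D_T(v)$ with $|T|\le r$. All are linear in $\mathcal E(v)$. Give $\mu_v(A)$ the *level* $|A|$, and give $D_T$ the level $2r+1-|T|$.

A functional of level $j$ vanishes on $\mathcal G_{\le j-1}$, and those of level $j$ are independent on the homogeneous games of degree $j$. This is clear for $j\le r$. For $j>r$, Equation (1) restricts to $\sum_{A\supseteq T,\,|A|=j}\mu_v(A)$, and Gottlieb's theorem applies because $|T|+j=2r+1\le g$.

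Solving one degree at a time, we can therefore give the functionals of level at most $j$ any prescribed values with a game in $\mathcal G_{\le j}$. Taking $j=2r+1$ shows that the $2n_r$ functionals are coordinates on the data space and that $\mathcal E$ is onto. It follows that $\mathcal E(\mathcal G_{\le k})$ is exactly the subspace on which the coordinates of level above $k$ vanish. Since $k\ge r$, these coordinates form $D^{(k)}$. This proves (i). A rule is $k$-invariant exactly when it is constant on the cosets of $\mathcal E(\mathcal G_{\le k})$, which gives (ii).

*Part (iii).* On homogeneous games of degree $k+1$, the only coordinates of $D^{(k)}$ that can be nonzero have level $k+1$. There are none if $k>2r$. Otherwise there are $\binom g{2r-k}<\binom g{k+1}$, because $2r-k<k+1<g-(2r-k)$. So some nonzero homogeneous $F$ of degree $k+1$ has $D^{(k)}(F)=0$. Since $k+1<g$, there is a homogeneous $v$ of that degree independent of $F$. By (ii) the rule gives $v$ and $v+F$ the same output, although their coefficient lines differ.

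*Part (iv).* Relabeling permutes the $D_T$ and fixes $D_\varnothing$. If $k\ge 2r$, part (ii) and equivariance show that every permutation preserves the returned line $\mathbb Rc$. We finish as in Anonymous (2027). Permutations act on $c$ by a character. A transposition inside a set $A$ with $c_A\ne0$ has character value one. All transpositions are conjugate, so the character is trivial and $c$ is constant.

If $k<2r$, return the line through $c_A=\sum_{i\in A}D_{\{i\}}(v)$, or the all-ones line when $c=0$. This rule is equivariant and $k$-invariant. By (i), some game has $D_{\{1\}}=1$ and all other singleton defects zero. Its vector $c$ is the indicator of $1\in A$, which is not constant. □

## B FEW MASKS

This appendix proves Theorem 2(i). Homogenize $v\in\mathcal G_{\le k}$ to a form $\tilde v$ of degree $k$ with a new variable $y_0$. Let
$$S=\mathbb R[x_0,x_1,\dots,x_g]/(x_1^2,\dots,x_g^2)$$
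act by differentiation, so that $S_k$ is dual to $\mathcal G_{\le k}$. For $L_i=x_0+\sum_l\theta_{il}x_l$ and $u\in S_r$,
$$L_i^{k-r}u\,\tilde v=(k-r)!\,(u\tilde v)(1,\theta_i).$$
By Euler's identity, these numbers vanish for all $u$ exactly when the data of $v$ at $\theta_i$ vanish. The rank of $\mathcal E_\Theta$ on $\mathcal G_{\le k}$ is therefore $\dim\sum_iL_i^{k-r}S_r$.

Take $\theta_1=0$, and let $\theta_2,\dots,\theta_m$ be the indicators of disjoint sets $A_2,\dots,A_m$ of size $2k-1$. Since $2k-1\ge 2r+1$, the Hamming balls of radius $r$ around these masks are disjoint, so $\rho_g(m)=mn_r$.

Let $R_i\subseteq S$ be the subalgebra on the variables in $A_i$, and let $\ell_i$ be their sum. By Gottlieb's theorem, multiplication by $\ell_i$ is injective on $R_i$ in degrees at most $k-1$. If $H_i$ is a graded complement of $\ell_iR_i$, induction on the degree shows that $\mathbb R[X]\otimes H_i\to R_i$, with $X\mapsto\ell_i$, is bijective in degrees at most $k$.

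Let $H$ be the tensor product of the $H_i$ and the algebra on the unused variables among $x_1,\dots,x_g$. The forms $L_1,\dots,L_m$ and $x_0,\ell_2,\dots,\ell_m$ have the same span, so
$$\mathbb R[X_1,\dots,X_m]\otimes H\to S,\qquad X_i\mapsto L_i,$$
is bijective in degrees at most $k$. With $H$ fixed, this is the nonvanishing of finitely many determinants, so it also holds for generic $\Theta$.

For such $\Theta$, passing to the quotient by the $L_i^{k-r}$ multiplies the Hilbert series by $(1-t^{k-r})^m$ through degree $k$. Hence
$$n_k-\rho_k(m)=[t^k]\,\frac{(1+t)^g(1-t^{k-r})^m}{1-t}=\sum_{i\ge0}(-1)^i\binom mi n_{k-i(k-r)} .$$
The terms $i=0,1$ sum to $n_k-mn_r$, which gives Equation (2). □

## C GROWTH OF REDUNDANCY

Let $V$ be the space of games of degree at most $\kappa$ on $d$ players, with $\kappa,d\ge r$. Put $\nu_s=\sum_{0\le i\le s}\binom di$. Since $\binom ds\le\frac ds\binom d{s-1}$,
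$$\nu_s\le(1+d/s)\,\nu_{s-1}\qquad(s\ge1).\tag{C.1}$$
For $s\le r$, the *jet* of order $s$ at $p\in\mathbb R^d$ is the span $J_s(p)\subseteq V^*$ of the functionals $F\mapsto\partial_TF(p)$ with $|T|\le s$. Its dimension, or *size*, is $\nu_s$.

**Lemma C.1.** *Let $\Sigma$ be a sum of jets with orders between $s$ and $r$, and let $J$ be a jet of order $s$, all at generic points. If $J\cap\Sigma\ne0$, then $\Sigma$ and $\nu_s-1$ further generic jets of order $r$ span $V^*$. In particular, $\operatorname{codim}\Sigma\le(\nu_s-1)\nu_r$.*

*Proof.* Let $\Sigma_t$ be the sum of $\Sigma$ and $t$ further jets of order $r$, and let $u_t$ be the generic dimension of $J\cap\Sigma_t$. Since $1\le u_0\le u_1\le\dots\le\nu_s$, some $t\le\nu_s-1$ has $u_t=u_{t+1}$. We show that $\Sigma_t=V^*$.

Translations preserve $V$, so place $J$ at the origin. Let $P$ list the points of $\Sigma_t$, and let $\Omega$ be the set of $P$ at which both $\Sigma_t$ and $J+\Sigma_t$ have maximal dimension. On this dense open set, $U(P)=J\cap\Sigma_t(P)$ varies continuously.

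Take a generic pair $(P,p')$ and form $P'$ by replacing any one point of $P$ with $p'$. Both $U(P)$ and $U(P')$ have dimension $u_t$, and both lie in
$$J\cap\big(\Sigma_t(P)+J_r(p')\big),$$
which has dimension $u_{t+1}=u_t$. So $U(P)=U(P')$. Replacing the points one at a time shows that $U$ agrees on a generic pair of lists. By continuity it is a constant nonzero subspace on $\Omega$.

Scalings and permutations of the coordinates preserve $V$, $J$ and $\Omega$, hence also $U$. The functionals $F\mapsto\partial_TF(0)$ transform by distinct characters under scalings, so $U$ is spanned by some of them. By permutation invariance, $U$ contains all those with $|T|=j$ for some $j\le s$.

Fix $P\in\Omega$ and let $F$ be annihilated by $\Sigma_t(P)$. For every small $y$ the translated list $P-y$ lies in $\Omega$, and its jets annihilate $F(\cdot+y)$. Thus $\partial_TF(y)=0$ for all small $y$ and all $|T|=j$, so $F$ has degree below $j$. It is also annihilated by a jet of order at least $s\ge j$, so $F=0$. □

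*Proof of Theorem 2(ii).* Let $m_0\ge1$ be the largest $m$ with $\rho_k(m)=mn_r$. The next jet meets the span of the first $m_0$, so Lemma C.1 gives $\rho_k(m_0+n_r-1)=n_k$. Hence $m_0\le n_k/n_r\le m_0+n_r-1$. If $m\le n_k/n_r-n_r$, then $m\le m_0$ and the jets are independent. If $m\ge n_k/n_r+n_r$, then $m\ge m_0+n_r$ and they span. □

**Lemma C.2.** *Suppose a family of generic jets of orders at most $r$ has total size $\dim V$ and contains at least $(d+1)\nu_r$ jets of each order $0,\dots,r-1$. Then the jets are independent and span $V^*$.*

*Proof.* List the jets by decreasing order. Suppose $J$, of order $s$, is the first to meet the span $\Sigma$ of its predecessors. Then $\operatorname{codim}\Sigma$ is the total size of $J$ and its successors. For $s=0$ this is positive. For $s\ge1$ it is at least $(d+1)\nu_r\nu_{s-1}\ge\nu_s\nu_r$ by Equation (C.1). Both cases contradict Lemma C.1. □

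## D CORNER MASKS AND SWITCHES

This appendix proves parts (iii) and (iv) of Theorem 2. Put $n=n_r$ and $d=g-r-1$, and keep the notation $\nu_s$, with $\nu_{-1}=0$. In both parts we may assume $d\ge r$ and $k-r-1\ge r$.

### D.1 Splitting a Game into Blocks

Write $y=(z,p)$ with $z\in\mathbb R^{r+1}$ and $p\in\mathbb R^d$. The subsets $b\subseteq[r+1]$, which we call *blocks*, are the vertices of a cube. Let $V_b$ be the games in $p$ of degree at most $k-|b|$, and put
$$N_b=\dim V_b=\nu_{k-|b|},\qquad h(b)=\Big(\sum_{l\in b}2^l\Big)^2 .$$
For each $\epsilon>0$, the formula
$$v(z,p)=\sum_b\epsilon^{h(b)}z^bF_b(p),\qquad F_b\in V_b,$$
identifies $\mathcal G_{\le k}$ with $\bigoplus_bV_b$.

Consider a mask $(z,p)$ with $z_l=\epsilon^{w_l}$, and put $\omega(b)=h(b)+\sum_{l\in b}w_l$. The operator $z^B\partial_B$ keeps the terms with $b\supseteq B$ and deletes the others. The indicator of a face $Q$ of codimension $i$ is a linear combination of the indicators of $b\supseteq B$ with $|B|\le i$. So the span of this mask's data functionals contains
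$$\sum_{b\in Q}\epsilon^{\omega(b)}\,\partial_TF_b(p)\qquad(|T|\le r-i).$$
Suppose $\omega$ has a unique minimizer $b$ on $Q$. Dividing by $\epsilon^{\omega(b)}$ and letting $\epsilon\to0$ gives the jet of order $r-i$ at $p$ on $V_b$. We say that the mask *places* this jet on $b$.

Each mask below places at most one jet on each block, and the masks have independent generic points $p$. Rank cannot increase in a limit, and the limiting functionals act on one block each. Therefore
$$\rho_k(m)\ \ge\ \sum_b\dim\big(\text{span of the jets placed on }b\big).\tag{D.1}$$
The *load* of a block is the total size of the jets placed on it.

### D.2 The Two Kinds of Masks

**Corner masks.** Fix a block $c$ and a large $W$. Take $w_l=-W$ for $l\in c$ and $w_l=W$ otherwise. For a block $b$, fix the coordinates in the symmetric difference $b\triangle c$ at their values in $b$. On the resulting face, $\omega$ is minimized only at $b$. The mask thus places a jet of order $r-|b\triangle c|$ on $b$, where order $-1$ means no jet. Its loads form column $c$ of the symmetric matrix
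$$\mathsf A_{bc}=\nu_{r-|b\triangle c|}.$$
Every column sums to $\sum_i\binom{r+1}i\nu_{r-i}=n$.

**Lemma D.1** (Switches)**.** *For every edge $E^*$ of the cube there is a mask with two settings, each placing jets of total size $n$. The settings place the same jets, except that one jet of order zero goes to one end of $E^*$ in the first setting and to the other end in the second.*

*Proof.* Let $l$ be the direction of $E^*$. For an edge $E=\{b,b\cup\{l\}\}$ with $l\notin b$, put
$$\sigma(E)=h(b\cup\{l\})-h(b)=4^l+2^{l+1}\sum_{l'\in b}2^{l'}.$$
These slopes are distinct even integers. The two settings are $w_l=-\sigma(E^*)\pm1$. In both, $w_l+\sigma(E)\ne0$ for every $E$, and its sign depends on the setting only for $E=E^*$. For $l'\ne l$, take $w_{l'}=W$ if $l'$ belongs to the ends of $E^*$ and $w_{l'}=-W$ otherwise, with $W$ large compared with $h$ and $w_l$.

Let $E$ be an edge of direction $l$ that agrees with $E^*$ in exactly $i$ of the other $r$ coordinates. Fixing those $i$ coordinates gives a face of codimension $i$. On it, $\omega$ has a unique minimizer, the end of $E$ selected by the sign of $w_l+\sigma(E)$. That end receives a jet of order $r-i$. Fixing coordinate $l$ as well gives the other end a jet of order $r-i-1$.

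The total size is $\sum_i\binom ri(\nu_{r-i}+\nu_{r-i-1})=n$. The edge $E^*$ has $i=r$, so it receives a single jet of order zero, and only this jet depends on the setting. □

### D.3 Balancing the Loads

**Proposition D.2.** *Suppose that for every vector $\eta$ with $\|\eta\|_1\le4^{r+1}n^2$, the system $\mathsf Ax=N+\eta$ has a solution with $x\ge0$ and with $x_c\ge gn$ for all $c\ne[r+1]$. Then Equation (3) holds for every $m$.*

*Proof.* Independence passes to fewer masks and spanning passes to more. It therefore suffices to treat the floor and the ceiling of $n_k/n$, for which $\delta=mn-n_k$ satisfies $|\delta|<n$. Set target loads $\tau_\varnothing=N_\varnothing+\delta$ and $\tau_b=N_b$ for $b\ne\varnothing$. They sum to $mn$.

*Choosing the masks.* Fix a Hamiltonian path of the cube. For each of its edges take $2^{r+1}n$ switches, half in each setting. This uses $M=2^{r+1}(2^{r+1}-1)n$ masks, whose load vector $\lambda$ sums to $Mn$. Since
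$$\|\tau-\lambda-N\|_1\le n+Mn\le4^{r+1}n^2,$$
the hypothesis gives a solution of $\mathsf Ax=\tau-\lambda$. Summing the equations gives $\sum_cx_c=m-M$. Round each $x_c$ up or down to an integer $\tilde x_c$ so that the sum is preserved, and take $\tilde x_c$ corner masks at $c$. There are now $m$ masks, and $\tilde x_c\ge gn$ for $c\ne[r+1]$.

*Correcting the rounding.* The loads exceed their targets by the integer vector $\mathsf A(\tilde x-x)$. Its entries sum to zero and have absolute value at most $n$. Its partial sums along the path therefore have absolute value at most $2^rn$. Across each edge, move a load equal to the corresponding partial sum by resetting that many switches. Every block now has exactly its target load.

*Computing the ranks.* For each block $b$ and each $1\le i\le r$, at least two blocks lie at distance $i$ from $b$, so one of them differs from $[r+1]$. Its corner masks place at least $gn$ jets of order $r-i$ on $b$. Moreover $gn-n\ge(d+1)\nu_r$.

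Lemma C.2 now gives rank $N_b$ on every block $b\ne\varnothing$. On the empty block, first delete $\delta$ jets of order zero if $\delta>0$, or add $-\delta$ generic ones if $\delta<0$. The lemma then shows that the original jets have rank $N_\varnothing+\min\{\delta,0\}$. Equation (D.1) gives $\rho_k(m)\ge n_k+\min\{\delta,0\}=\min\{mn,n_k\}$. □

### D.4 Proof of Theorem 2(iii)

Here $N_b=2^d$ for all $b$. The matrix $\mathsf A$ is a convolution on the cube, so the characters diagonalize it. The trivial character has eigenvalue $n$. A character of weight $1\le j\le r+1$ has eigenvalue $a_r$, where
$$\sum_sa_st^s=(1-t)^j(1+t)^{r+1-j}\,\frac{(1+t)^d}{1-t}=(1-t)^{j-1}(1+t)^{g-j}.$$
Logarithmic differentiation gives
$$(s+1)a_{s+1}=(g+1-2j)a_s-(g-s)a_{s-1},\qquad a_0=1,\quad a_{-1}=0 .$$
If $s<r$ and $a_s\ge2a_{s-1}\ge0$, the right side is at least $(g/2-2r-1)a_s\ge2ra_s$, so $a_{s+1}\ge2a_s$. By induction every eigenvalue is at least one.

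The solution of $\mathsf Ax=N+\eta$ thus satisfies
$$x_c\ge 2^d/n-\|\eta\|_2\ge2^d/n-4^{r+1}n^2 .$$
Since $g\le n$, this is at least $gn$ provided that $2^g\ge2^{3r+4}n^3$. Put $\alpha=g/r\ge26$. The standard bound $n\le(3\alpha)^r$ gives
$$2^{3r+4}n^3\le\big(2^7(3\alpha)^3\big)^r\le2^{\alpha r}.$$
The last step holds because $2^7\cdot78^3<2^{26}$ and $2^\alpha/\alpha^3$ increases for $\alpha\ge26$. Proposition D.2 applies. □

### D.5 Proof of Theorem 2(iv)

Fix $r$, and suppose the hypothesis of Proposition D.2 fails along a sequence $(g,k,\eta)$ with $g\to\infty$ and $k\ge3r+2$. Pass to a subsequence on which $k$ is constant or tends to infinity.

Substitute $x_c=\xi_cN_c/\nu_r$. Since $\|\eta\|_1=O(g^{2r})$ and $N_b\ge\nu_{2r+1}$, the system becomes
$$\sum_c\mathsf B_{bc}\,\xi_c=1+o(1),\qquad \mathsf B_{bc}=\frac{\nu_{r-|b\triangle c|}}{\nu_r}\cdot\frac{N_c}{N_b}.$$
Write $(a)_i=a(a-1)\cdots(a-i+1)$. For $i\le r$ we have $\nu_{r-i}/\nu_r\sim(r)_i\,g^{-i}$, and for $i=r+1$ both sides vanish.

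If $k\to\infty$, Equation (C.1) gives $N_c/N_b\le(1+d/(k-r))^{|b\triangle c|}$. So $\mathsf B$ tends to the identity, and $\xi_c\to1$.

If $k$ is constant, $N_c/N_b$ has order $g^{|b|-|c|}$, so $\mathsf B_{bc}\to0$ unless $c\subseteq b$. For $c\subseteq b$,
$$\mathsf B_{bc}\to\frac{(r)_{|b|-|c|}\,(k)_{|c|}}{(k)_{|b|}} .$$
The limit matrix is triangular with unit diagonal. Vandermonde's identity $\sum_i\binom ji(r)_{j-i}(k-r)_i=(k)_j$ solves the limit system and gives
$$\xi_c\to\frac{(k-r)_{|c|}}{(k)_{|c|}}>0 .$$

In both cases, for large $g$ the system has a solution in which every $x_c$ is at least a positive constant times $N_c/\nu_r$. For $c\ne[r+1]$ we have $N_c\ge\nu_{2r+2}$, so $x_c$ grows at least like $g^{r+2}$, whereas $gn=O(g^{r+1})$. This contradicts the choice of the sequence. □

## E PROOF OF THE SELECTION THEOREM

If $\rho_k(m)=n_k$, the data determine the game and the rule exists. Otherwise the kernel $K(\Theta)$ of $\mathcal E_\Theta$ on $\mathcal G_{\le k}$ is nonzero for every $\Theta$.

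Let $\mathsf P_i$ be the statement that some $F\in K(\Theta)$ has a nonzero derivative of order $i$ at $\theta_1$. Let $\Omega$ be the set of $\Theta$ at which $\mathcal E_\Theta$ has maximal rank, both alone and, for each $i$, together with the derivatives of order $i$ at $\theta_1$. Each $\mathsf P_i$ holds everywhere or nowhere on $\Omega$. By the affine invariance of Section 3.1, $\Omega$ contains the generic lists that begin with $0$ and $\mathbf 1$. We prove $\mathsf P_j$.

**The first unobserved order.** Suppose $\mathsf P_{r+1}$ fails. By symmetry among the masks, for generic $\Theta$ every member of $K(\Theta)$ has vanishing derivatives of order $r+1$ at every mask. Move $\Theta$ along a smooth path of such lists, and let $F$ be a smooth section of $K$. For $|T|\le r$, differentiating $\partial_TF(\theta_i)=0$ gives
$$\partial_T\dot F(\theta_i)=-\nabla\partial_TF(\theta_i)\cdot\dot\theta_i=0 .$$
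So $\dot F\in K$, and $K$ is locally constant. Its members then vanish as $\theta_1$ ranges over an open set, which forces $K=0$. This contradiction proves $\mathsf P_{r+1}$.

**Raising the order.** Take $\Theta\in\Omega$ with $\theta_1=0$. Suppose $F\in K(\Theta)$ has $\mu_F(A)\ne0$ with $|A|=i<g$, and choose $l\notin A$. The game
$$F^t=F+t\,y_l\,F|_{y_l=0}=(1+ty_l)\,F\Big(y_1,\dots,\frac{y_l}{1+ty_l},\dots,y_g\Big)$$
has zero data at the masks obtained by applying $s\mapsto s/(1-ts)$ to coordinate $l$. For small $t$ this list lies in $\Omega$ and still begins with $0$. The dividend of $F^t$ on $A\cup\{l\}$ is $\mu_F(A\cup\{l\})+t\mu_F(A)$, which is nonzero for all but one $t$. Hence $\mathsf P_{i+1}$ holds whenever $F^t$ has degree at most $k$.

If $k=g$ the degree condition is automatic, and induction gives $\mathsf P_j$ for every $r<j\le g$. For general $k$, let $i$ be the largest index for which $\mathsf P_i$ holds. Then $F$ has degree $i$ and $F^t$ has degree at most $i+1$, so $i<k$ would give $\mathsf P_{i+1}$. Thus $\mathsf P_k$ holds.

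**Conclusion.** In every case of the theorem, some $F\in K(\Theta)$ has $\hom_j(F)\ne0$. Since $0<j<g$, there is a homogeneous game $v$ of degree $j$ whose coefficient vector is independent of $\hom_j(F)$. The games $v$ and $v+F$ have the same data and different coefficient lines, so no rule is correct on both. The threshold $m\ge n_k/n_r$ follows from Equation (3). □
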